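# The Price of Label Comparisons

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who cannot search through $k$ labels can often still say which of two labels fits an example better. Yona, Moran, Elidan and Globerson (2022) showed that, for linear classifiers on the line, such comparisons can be used more efficiently than by running a tournament for each best label. They left higher dimensions and other classes open. We give a general answer.

Suppose that $a$ best-label queries suffice to learn a class under a given distribution, and that $b$ comparisons suffice to learn any one pair of labels. We show that

$$\tilde O\big(\min\{ka,\ k\sqrt{ab},\ k^2b\}\big)$$

comparisons suffice, for every class and every distribution. This bound is optimal up to logarithmic factors in all three regimes, already for linear classifiers in dimension at least $C\log^2k$. We also show that the distribution-free complexity of linear classifiers is $\Theta(k^2d/\varepsilon)$ from the plane onward, so tournaments are optimal there. Finally, we show how to exploit a sparse label neighborhood graph without knowing it, in any dimension.

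## 1 Introduction

Labeling is expensive when the label set is large. A clinician asked to assign one of thousands of diagnosis codes to a report must search a long list. Deciding which of two codes fits better takes a moment. This makes label comparisons an attractive form of supervision, and raises the question of how many of them a learner needs.

There are two obvious strategies. The first takes a learner that makes $a$ queries for the best label, called argmax queries, and answers each by a knockout tournament. This costs $(k-1)a$ comparisons. The second learns a binary classifier for every pair of labels. If one pair costs $b$ comparisons, this costs about $k^2b$.

Yona et al. (2022) call comparisons *useful* if they beat the first strategy, and prove that they are useful for linear classifiers on the line. Their method learns only the pairs that share a decision boundary, which form the *label neighborhood graph*. Beyond the line, it requires this graph to be both sparse and known. We ask what is possible in general.

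Our first result is that the one-dimensional theorem has no distribution-free extension. From the plane onward, linear classifiers need $\Theta(k^2d/\varepsilon)$ comparisons and $\Theta(kd/\varepsilon)$ argmax queries. The same proof shows that full rankings do not reduce the passive sample complexity in any of these dimensions, which answers a question of Yona et al.

On the distributions behind this result, even a single pair of labels is expensive to learn. Our main result shows that this is the only obstacle to beating tournaments. For every class and distribution, $\tilde O(k\sqrt{ab})$ comparisons suffice. Thus comparisons are useful as soon as $b$ is smaller than $a$ by a logarithmic factor, with no assumption on the neighborhood graph. For example, whenever halfspaces can be learned with $\tilde O(d)$ labels, $k$-class linear classifiers can be learned with

$$\tilde O\big(d\cdot\min\{k^{3/2}/\sqrt\varepsilon,\ k^2\}\big)$$

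comparisons.

The algorithm is simple, and most of our work goes into proving that it cannot be improved. We construct distributions on which every halfspace is cheap to learn, but many labels are nearly tied at each of many points. Any two labels are nearly tied at only a few points, so learning one pair resolves very little. This gives a matching lower bound throughout the range of $a$ and $b$.

We then return to the neighborhood graph. If it has $m$ edges and every label is maximal somewhere, $\tilde O(mb+k\sqrt{mb})$ comparisons suffice without knowing the graph. In the plane, $O(bk\log k)$ always suffice. Last, we show that a dependence on $k$ close to linear is impossible in general, even if the learner may synthesize its own examples.

## 2 Related Work

**Label comparisons.** The model is due to Yona et al. (2022). They prove an $\tilde O(k\log(1/\varepsilon))$ active upper bound and an $\Omega(k/\varepsilon)$ passive lower bound on the line. They also reduce learning to one binary problem per edge of a known neighborhood graph.

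**Other weak feedback.** Daniely and Helbertal (2013) study the price of bandit feedback in online classification, and Hanneke, Meng, Moran and Shaeiri (2026) study its PAC sample complexity. Hutton, Melrod and Shao (2026) give dimension-based bounds for general query feedback. Our upper bounds use something that feedback about the best label alone does not provide: a consistent order among the other labels.

**Active learning of halfspaces.** Halfspaces in the plane can require $\Omega(1/\varepsilon)$ labels (Dasgupta, 2004; see also Hanneke and Yang, 2015). Our hidden points come from that example. Exponential savings are possible under log-concave distributions (Balcan and Long, 2013), with comparisons between instances under margin assumptions (Kane, Lovett, Moran and Zhang, 2017), and with synthesized examples (Hopkins, Kane, Lovett and Mahajan, 2020).

**Multiclass-to-binary reductions.** Learning all pairs is a standard reduction. It is used, for example, in recent robust learners for linear classifiers (Diakonikolas, Iakovidis and Ma, 2026). Filter trees (Beygelzimer, Langford and Ravikumar, 2009) train $k-1$ classifiers, but these compare winners of subtrees and can be much more complex than a classifier for a fixed pair.

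**Techniques.** Filtering by random pivots goes back to Floyd and Rivest (1975), and a similar square-root balance appears in the local search algorithm of Aldous (1983). Section 6 uses online set cover (Alon, Awerbuch, Azar, Buchbinder and Naor, 2009) and randomized incremental construction (Clarkson and Shor, 1989). The link between navigable graphs and set cover is known from nearest neighbor search (Khanna, Padaki and Waingarten, 2025). Our lower bounds borrow the idea of perturbing a highly degenerate configuration from Erickson (1995, 1996). The configurations are lattice incidences of the kind used by Elekes (2002) and Brass and Knauer (2003).

## 3 Preliminaries

**Multi-class learning.** Let $\mathcal D$ be a distribution on a domain $\mathcal X$. The target $f^\star:\mathcal X\to\mathbb R^k$ belongs to a known class $\mathcal H$. Label $j$ *beats* label $i$ at $x$ if $f^\star_j(x)>f^\star_i(x)$, with ties going to the smaller label. Let $y^\star(x)$ be the label that beats all others. The error of a classifier $h$ is $\Pr_{x\sim\mathcal D}[h(x)\ne y^\star(x)]$.

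The class $\mathcal H^{k,d}_{\rm lin}$ consists of the scores $f_i(x)=\langle w_i,x\rangle$ on $\mathbb R^d$. Affine classifiers on the line and in the plane are the cases $d=2$ and $d=3$, with one coordinate fixed to $1$.

**Supervision oracles.** An *argmax query* at $x$ returns $y^\star(x)$. A *comparison* $(x,i,j)$ returns the label that beats the other at $x$. A *ranking query* returns the whole order at $x$.

**Definition 1 (Query complexity).** A pool-based learner draws a finite i.i.d. sample from $\mathcal D$ and makes adaptive queries at its points. For every target, it must output a classifier of error at most $\varepsilon$ with probability at least $7/8$. Its query complexity is the maximum number of queries it makes. It is *distribution-free* if it works for all $\mathcal D$.

**Definition 2 (Binary query complexity).** Fix $\mathcal H$ and $\mathcal D$. A binary learner receives a pair $i,j$, draws its own unlabeled sample, and asks comparisons of this pair. It outputs a predictor of which of the two labels wins. We write $q_b(\gamma)\ge1$ for the number of comparisons it uses to guarantee expected error at most $\gamma$, for every pair and target.

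For linear classifiers, this is active learning of halfspaces under $\mathcal D$. Our lower bounds allow the learner to know $\mathcal D$ and to output any classifier. The notation $\tilde O$ hides polylogarithmic factors in $k$, $d$, $1/\varepsilon$ and the pool size.

**A passive learner.** We use the standard fact that $\lceil16kd/\varepsilon\rceil$ argmax-labeled examples suffice for $\mathcal H^{k,d}_{\rm lin}$, with probability $15/16$. To see this, choose the weights of minimum norm subject to the following constraints for each example $(x,y)$:

$$\langle w_y-w_j,x\rangle\ge1\quad(j<y),\qquad \langle w_y-w_j,x\rangle\ge0\quad(j>y).$$

By the optimality conditions and Carathéodory's theorem, at most $kd$ constraints determine the solution. The leave-one-out argument bounds the expected error with $n$ examples by $kd/(n+1)$, and Markov's inequality gives the claim.

## 4 Distribution-Free Learning

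We begin with the distribution-free setting, where the savings available on the line disappear.

**Theorem 1.** *Let $k\ge2$, $d\ge3$ and $\varepsilon\le1/400$. The distribution-free query complexity of $\mathcal H^{k,d}_{\rm lin}$ with comparisons is $\Theta(k^2d/\varepsilon)$. With argmax or ranking supervision, active or passive, it is $\Theta(kd/\varepsilon)$.*

All our lower bounds reduce from one search problem, which we describe first.

**Definition 3 (Needle design).** Let $P=P_1\cup\dots\cup P_k$ be finite. The *default label* of $x\in P$ is $c(x)=\min\{i:x\in P_i\}$. For $i=2,\dots,k$, draw a *needle* $z_i$ uniformly from $P_i$, independently. The label of $x$ is the largest $i$ with $z_i=x$, or $c(x)$ if there is none.

Needle $z_i$ is *spoiled* if $c(z_i)=i$ or if it coincides with another needle. The sets form a *design of size $N$ and width $L$* if $|P|\le N$, every $|P_i|\ge L\ge200$, and the expected number of spoiled needles is at most $(k-1)/20$.

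We take $B$ independent copies of a design, with $K=(k-1)B$ needles in total. A *guess* asks whether a specified needle is at a specified point.

**Lemma 2.** *An algorithm that makes at most $KL/100$ guesses mislabels more than $K/2$ points with probability at least $0.7$.*

*Proof.* Let $h$ be the output. The true labeling departs from the default at no more than $K$ points. So if $h$ departs from it at more than $2K$ points, it makes more than $K$ mistakes.

Otherwise, extend the algorithm as follows. At every departure $x$ with $h(x)\ge2$, guess that the needle of label $h(x)$ is at $x$. Since $L\ge200$, there are at most $KL/50$ guesses in total.

At most $K/25$ needles receive more than $L/2$ guesses. Conditional on the past, an unfound needle is uniform on its unguessed locations. Hence each of the first $L/2$ guesses at it finds it with probability at most $2/L$. The expected number of needles that are found or spoiled is therefore at most

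$$\frac K{25}+\frac2L\cdot\frac{KL}{50}+\frac K{20}=0.13K.$$

By Markov's inequality, with probability at least $0.7$ more than $K/2$ needles are neither. These lie at distinct points. At such a needle $z_i$ the true label is $i\ne c(z_i)$. Also $h(z_i)\ne i$, since otherwise the extension would have found it. $\square$

A *realization* of the design in $\mathbb R^{d_0}$ consists of features $\phi(x)$ for $x\in P$, base vectors $v_1,\dots,v_k$, and vectors $g_z$ for $z\in P$, such that

$$\langle v_i,\phi(x)\rangle\ \begin{cases}=0&x\in P_i\\<0&x\notin P_i\end{cases}\qquad\qquad\langle g_z,\phi(x)\rangle\ \begin{cases}>0&x=z\\<0&x\ne z.\end{cases}$$

Place $B=\lfloor d/d_0\rfloor$ copies in disjoint blocks of coordinates of $\mathbb R^d$. In block $\nu\in[B]$, use the needles of that copy to define the target weights

$$w_1=v_1,\qquad w_i=v_i+\eta^{\,\nu k-i+1}g_{z_i}\quad(i\ge2). \tag{1}$$

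The exponents are distinct, and within a block larger labels have larger perturbations. For small $\eta>0$, the argmax at $\phi(x)$ is therefore the label in Definition 3.

The *limiting answer* to a query is its answer for all sufficiently small $\eta$. Two cases will recur:

* If the base scores of $i$ and $j$ differ at the queried point, the limiting answer does not depend on the needles.
* At $\phi(x)$ with $x\in P_i\cap P_j$ and $i>j$, label $i$ wins in the limit exactly when $z_i=x$. One guess gives the answer.

**Lemma 3.** *Suppose $\mathcal D$ gives mass at least $\mu$ to every design point in every block. Suppose also that, almost surely, the limiting answer to each query of a learner can be computed from the base vectors and at most $g$ guesses. If the learner makes at most $KL/(100g)$ queries, then for some target its error exceeds $K\mu/2$ with probability at least $2/3$. The base vectors may be random, independently of the needles.*

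*Proof.* Run the learner with limiting answers. By Lemma 2, it mislabels more than $K/2$ design points with probability at least $0.7$.

The run has finitely many queries. Hence there is a random $\eta_0>0$ such that every $\eta<\eta_0$ in (1) gives the same answers and the intended labels. Fix $\eta$ with $\Pr[\eta<\eta_0]\ge0.99$. The learner fails with probability at least $0.69$ on the resulting random target, and so on some fixed target. $\square$

*Proof of Theorem 1.* The upper bounds follow from the passive learner, with one tournament per example in the case of comparisons.

For the lower bounds, let $N=\lfloor(k-1)/(2\varepsilon)\rfloor\ge200(k-1)$ and take $P_i=[N]$ for all $i$. The default label is always $1$, and each needle collides with probability at most $1/200$. This is a design of size and width $N$. It is realized in $\mathbb R^3$ by

$$\phi(x)=(1,x,x^2),\qquad v_i=0,\qquad \langle g_z,\phi(x)\rangle=\tfrac12-(x-z)^2 .$$

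Let $\mathcal D$ be uniform on the $BN$ design points. Then $K\mu/2=(k-1)/(2N)\ge\varepsilon$. A comparison takes one guess, so Lemma 3 gives the lower bound $KN/100=\Omega(k^2d/\varepsilon)$. A ranking takes $k-1$ guesses, which gives $\Omega(kd/\varepsilon)$. $\square$

## 5 The Optimal Trade-off

We now fix the distribution and take the cost of the binary problems into account. For a pool of $n$ points, set

$$b=q_b\!\left(\frac1{32k^2n}\right),\qquad \lambda=\ln(64kn). \tag{2}$$

Our main result consists of the next two theorems.

**Theorem 4.** *Let $\mathcal H$ and $\mathcal D$ be arbitrary. Suppose that a learner with a pool of $n$ points and $a$ argmax queries achieves error $\varepsilon$ with probability $15/16$. Then error $\varepsilon$ can be achieved with probability $7/8$ using at most*

$$\min\big\{(k-1)a,\ \ 5k\sqrt{\lambda ab},\ \ 5k^2b\big\}$$

*comparisons.*

**Theorem 5.** *There is a constant $C$ such that the following holds. Let $k\ge C$, $d\ge C\log^2k$, $\varepsilon\le10^{-4}$ and $b\ge d$, and put $a=kd/\varepsilon$. There is a distribution on $\mathbb R^d$ under which $\mathcal H^{k,d}_{\rm lin}$ has these properties:*

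1. *$O(a)$ argmax queries on a pool of $O(a)$ points suffice for error $\varepsilon$.*
2. *$q_b(\gamma)=O\big(b+d\log^4k\cdot\log\frac k{\varepsilon\gamma}\big)$ for every $\gamma\in(0,1)$.*
3. *Achieving error $\varepsilon$ requires $\Omega\big(\min\{ka,\ k\sqrt{ab},\ k^2b\}/\log^3k\big)$ comparisons.*

Up to logarithmic factors and in the worst case, tournaments are thus optimal when $a\le b$, and learning all pairs is optimal when $a\ge k^2b$. In between, the optimal cost is $k\sqrt{ab}$.

### 5.1 The upper bound

Let $S$ be the pool. To *reveal* a pair of labels, run the binary learner at the accuracy in (2) and evaluate its predictor on $S$. This costs $b$ comparisons.

Fix in advance the samples and random bits of all $\binom k2$ possible runs, independently of $S$. The expected total number of wrong predictions on $S$ is at most $1/64$. We may therefore analyze every algorithm as if reveals were exact, adding $1/64$ to its failure probability.

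Draw a uniformly random ordering of the labels, and call the first $s$ of them *pivots*. The *shortlist* $C_s(x)$ is the set of labels that no pivot beats at $x$. It consists of the labels ranked at or above the best pivot. In particular, $C_0(x)=[k]$ and $C_k(x)=\{y^\star(x)\}$.

> **Algorithm 1: answering argmax queries.** On the $t$-th query $x_t\in S$:
>
> 1. Set $s_t=\min\{k,\lfloor\sqrt{\lambda t/b}\rfloor\}$.
> 2. Reveal all new pairs that contain one of the first $s_t$ pivots.
> 3. Compute $C_{s_t}(x_t)$ from the revealed pairs.
> 4. Return the winner of a tournament on $C_{s_t}(x_t)$.

**Lemma 6.** *With probability at least $63/64$, the following holds for every $T$ and all $x_1,\dots,x_T\in S$:*

$$ks_Tb+\sum_{t=1}^T\big(|C_{s_t}(x_t)|-1\big)\le5\min\big\{k\sqrt{\lambda Tb},\ k^2b\big\}.$$

*Proof.* Fix $x\in S$ and $s\ge1$, and let $u=\lceil\lambda k/s\rceil$. If $|C_s(x)|>u$, then no pivot is among the top $u$ labels. This has probability at most $(1-s/k)^u\le e^{-\lambda}$. By a union bound, with probability $63/64$ we have $|C_s(x)|-1\le\lambda k/s$ for all $x$ and $s$.

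On this event, the $t$-th summand is at most $2k\sqrt{\lambda b/t}$. For $1\le s_t<k$, this follows from $s_t\ge\frac12\sqrt{\lambda t/b}$. For $s_t=0$, it holds because $\lambda t<b$. For $s_t=k$, which is the case once $t\ge k^2b/\lambda$, the summand is zero.

Since $\sum_{t\le u}t^{-1/2}\le2\sqrt u$, the sum is at most $4\min\{k\sqrt{\lambda Tb},k^2b\}$. The term $ks_Tb$ is at most the same minimum. $\square$

*Proof of Theorem 4.* Plain tournaments give the first bound. For the other two, answer the learner's queries by Algorithm 1, and stop if the budget is exceeded. Every shortlist contains $y^\star(x)$, so the answers are correct. Lemma 6 bounds the cost, even though the queries are adaptive. The total failure probability is at most $1/16+2/64<1/8$. $\square$

### 5.2 The lower bound

We need large sets $P_i$ with small pairwise intersections. We also need to make all halfspaces easy to learn without exposing the needles. The next lemma achieves the latter by adding random points inside the subspaces that contain many design points. It is proved in Appendix A.

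Let $V\subset\mathbb Z^{d_0}$ be finite and let $J\ge1$. Call a subspace *rich* if it is spanned by vectors of $V$ and contains more than $J$ of them. The distribution $\mathcal D_{V,J}$ draws a uniform vector of $V$ with probability $1/2$. Otherwise it draws a standard Gaussian vector in a uniformly chosen rich subspace. If no subspace is rich, it is uniform on $V$.

**Lemma 7.** *Suppose the entries of the vectors in $V$ have absolute value at most $Z$, where $Z\ge3$. Then homogeneous halfspaces can be learned under $\mathcal D_{V,J}$ to expected error $\gamma$ with*

$$J+O\big(d_0^3\log(d_0Z)+d_0^2\log(1/\gamma)\big)$$

*labels.*

*Proof of Theorem 5.* Item 1 holds for every distribution, by the passive learner. For the other items, let $r=\lceil\log_2k\rceil$ and $\beta=b/d$, and set

$$N=\Big\lfloor\min\Big\{\frac{k-1}{4\varepsilon},\ k^2\beta\Big\}\Big\rfloor,\qquad M=\Big\lceil\frac{\sqrt{N/\beta}}{200r}\Big\rceil,\qquad p=\frac1{2rM}.$$

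For large $k$ we have

$$N\ge1000k,\qquad rM\le\frac k{200}+r,\qquad pN\ge\min\Big\{\frac N{4r},\ 50\sqrt{N\beta}\Big\}\ge400r. \tag{3}$$

**The design.** Give the labels distinct vectors $\alpha_i\in\{0,1\}^r$. Independently and uniformly, draw

* an offset $o_i\in\{0,\dots,rM-1\}$ for each label $i$;
* a vector $t_x\in\{0,\dots,M-1\}^r$ and a number $h_x\in\{0,\dots,2rM-1\}$ for each $x\in[N]$.

Define

$$\ell_i(x)=h_x-\langle\alpha_i,t_x\rangle-o_i,\qquad P_i=\{x:\ell_i(x)=0\}.$$

Conditional on the offsets, the points are independent, and each lies in $P_i$ with probability exactly $p$. For $i\ne j$, a point of $P_i$ lies in $P_j$ only if $\langle\alpha_i-\alpha_j,t_x\rangle=o_j-o_i$. This equation has probability at most $1/M$ for any fixed offsets, since $\alpha_i\ne\alpha_j$. Averaged over the offsets, it has probability at most $1/(rM)=2p$.

Put $L=pN/2$ and $J=120000\,r\beta$. The conditional mean of $|P_i\cap P_j|$ is at most $pN/M\le J/6$. Chernoff bounds give

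$$\Pr[|P_i|<L]\le e^{-pN/8},\qquad \Pr[|P_i\cap P_j|>J]\le2^{-J}.$$

A union bound and Markov's inequality show that some outcome satisfies

$$|P_i|\ge L,\qquad |P_i\cap P_j|\le J\ \ (i\ne j),\qquad \sum_{i\ne j}|P_i\cap P_j|\le4k^2Np^2. \tag{4}$$

Fix this outcome and discard the points that lie in no $P_i$. Each point has one default label, so the expected number of spoiled needles is at most

$$\frac NL+\frac{4k^2Np^2}{L^2}=4rM+\frac{16k^2}N\le\frac{k-1}{20},$$

by (3). We have a design of size $N$ and width $L$.

**The realization.** Let $\phi(x)$ list $x$, $x^2$, and all monomials of degree at most two in $(t_x,h_x)$. Its dimension is $d_0=\binom{r+3}2+2$, and its entries are integers bounded by $N^2$. Define

$$\langle v_i,\phi(x)\rangle=-\pi^i\,\ell_i(x)^2,\qquad \langle g_z,\phi(x)\rangle=\tfrac12-(x-z)^2 .$$

The numbers $\ell_i(x)$ are integers, and $\pi^{i-j}$ is irrational for $i\ne j$. Hence

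$$\langle v_i-v_j,\phi(x)\rangle=0\iff x\in P_i\cap P_j. \tag{5}$$

Let $V=\phi(P)$. The distribution $\mathcal D$ chooses one of the $B=\lfloor d/d_0\rfloor$ blocks uniformly and samples from $\mathcal D_{V,J}$ in that block.

**Binary problems are easy.** Apply Lemma 7 in each block. Since $d_0=\Theta(r^2)$ and $N\le k/\varepsilon$, the total number of labels is

$$B\cdot O\big(r\beta+d_0^3\log N+d_0^2\log(1/\gamma)\big)=O\Big(b+d\log^4k\cdot\log\frac k{\varepsilon\gamma}\Big).$$

This proves item 2.

**The multiclass problem is hard.** By (4) and (5), the subspace $(v_i-v_j)^\perp$ contains at most $J$ vectors of $V$. It therefore contains no rich subspace. So, almost surely, all base scores are distinct at every Gaussian point in the pool, and the limiting answers there need no guesses. At a design point, (5) shows that one guess suffices.

Every design point has mass at least $\mu=1/(2BN)$, and $K\mu/2=(k-1)/(4N)\ge\varepsilon$. By Lemma 3 and (3), the number of comparisons must exceed

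$$\frac{KL}{100}=\Omega\Big(\frac{kd}{r^3}\min\{N,\sqrt{N\beta}\}\Big)=\Omega\Big(\frac d{r^3}\min\Big\{\frac{k^2}\varepsilon,\ k\sqrt{\frac{k\beta}\varepsilon},\ k^2\beta\Big\}\Big).$$

Substituting $a=kd/\varepsilon$ and $b=d\beta$ gives item 3. $\square$

## 6 Learning with an Unknown Neighborhood Graph

For very small $\varepsilon$, Theorem 5 shows that nothing beats learning all pairs in the worst case. A sparse neighborhood graph avoids this obstacle. We show that it helps even when it is unknown.

The neighborhood graph $G^\star$ of Yona et al. joins $i$ and $j$ if both scores are maximal at some point of $\mathcal X$. We use only the following property, which makes sense for every class.

**Definition 4 (Navigable graph).** A graph on $[k]$ is *navigable at $x$* if every label other than $y^\star(x)$ is beaten at $x$ by one of its neighbors. Let $m$ be the least number of edges of a graph that is navigable at $\mathcal D$-almost every point.

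Such a graph is connected, so $m\ge k-1$.

**Lemma 8.** *Suppose the scores are linear and $\mathcal X$ is convex. Let $k_0$ be the number of labels that are maximal nowhere in $\mathcal X$. Adding at most $(\dim\mathcal X+1)k_0$ edges to $G^\star$ makes it navigable at every point of $\mathcal X$.*

*Proof.* Let $i$ be maximal at $x_0$, and let $i\ne y^\star(x)$. If $i$ is also maximal at $x$, then it is adjacent to $y^\star(x)$. Otherwise, take the last point $x'$ on the segment from $x_0$ to $x$ at which $i$ is maximal. For some $j$, the affine function $f_j^\star-f_i^\star$ vanishes at $x'$ and is positive just after it. Thus $j$ is a neighbor of $i$ and beats it at $x$.

If $i$ is maximal nowhere, the convex sets $\{x\in\mathcal X:f_i^\star(x)\ge f_j^\star(x)\}$ have empty intersection. By Helly's theorem, so does a subfamily of at most $\dim\mathcal X+1$ of them. Join $i$ to the corresponding labels. $\square$

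**Theorem 9.** *Let $\mathcal H$ and $\mathcal D$ be arbitrary, and let $b,\lambda$ be as in (2). There is an algorithm that knows neither $m$ nor a navigable graph and, with probability $15/16$, finds the argmax labels of a pool of $n$ points using*

$$O\big(\lambda mb\log k+k\sqrt{\lambda mb\log k}\big)$$

*comparisons.*

The labeled pool can then be given to any passive learner. For linear classifiers, $n=O(kd/\varepsilon)$ suffices. When $mb\ge k^2$, the bound is $\tilde O(mb)$, which is the cost of revealing all edges of a known graph. When $m=O(k)$, it is $\tilde O(kb+k^{3/2}\sqrt b)$.

The algorithm keeps a weight $\omega_i(j)$ for each ordered pair of distinct labels. Whenever this weight increases by $\Delta$, the algorithm tosses a fresh coin and reveals $\{i,j\}$ with probability $\min\{1,\lambda\Delta\}$. A label *survives* at $x$ if no revealed pair shows it to be beaten there.

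> **Algorithm 2: labeling a pool with an unknown graph.** Raise all weights from $0$ to $1/k$. For $t=1,2,\dots$:
>
> 1. Reveal the pairs of the first $s_t$ pivots, as in Algorithm 1.
> 2. If every point of $S$ has a single survivor, output the survivors.
> 3. Otherwise, compare two survivors at some point $x$, and let $i$ be the loser.
> 4. Compare $i$ with the rest of $C_{s_t}(x)$. Let $U$ be the set of labels that beat it.
> 5. If $\sum_{j\in U}\omega_i(j)\ge1$, abort. Otherwise double $\omega_i(j)$ for every $j\in U$.

*Proof of Theorem 9.* The best label always survives, so any output is correct. A survivor lies in the shortlist, and so does every label above it. Hence $U$ is the set $U(x,i)$ of *all* labels that beat $i$ at $x$.

**Number of rounds.** Fix a navigable graph with $m$ edges. The set $U(x,i)$ contains a neighbor $j$ of $i$. Thus every round but the last doubles a weight that is below $1$ and belongs to an edge of this graph. Each such weight is doubled at most $\lceil\log_2k\rceil$ times. The number of rounds is therefore

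$$T\le2m\lceil\log_2k\rceil+1.$$

Steps 3 and 4 together use $|C_{s_t}(x)|-1$ comparisons. By Lemma 6, steps 1, 3 and 4 cost at most $5k\sqrt{\lambda Tb}$ in total.

**Probability of aborting.** Fix $(x,i)$. Let $A$ be the event that no coin tossed so far for a weight $\omega_i(j)$ with $j\in U(x,i)$ has succeeded. The process

$$\mathbf 1_A\cdot\exp\Big(\lambda\sum_{j\in U(x,i)}\omega_i(j)\Big)$$

starts at $1$. It is a nonnegative supermartingale, because $(1-\min\{1,\lambda\Delta\})e^{\lambda\Delta}\le1$. An abort at $(x,i)$ requires it to reach $e^\lambda$. The probability of any abort is thus at most $nke^{-\lambda}=1/64$.

**Number of reveals.** Each round adds less than $1$ to the total weight $\Omega$, so $\Omega\le k+T$. Let $R$ count the successful coins. Then $2^Re^{-\lambda\Omega}$ is also a supermartingale starting at $1$. Except with probability $e^{-\lambda}\le1/64$, we get $R\ln2\le\lambda(k+T+1)$. These reveals cost $O(\lambda mb\log k)$.

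The four failure events are an incorrect reveal, a long shortlist, an abort, and too many reveals. Their total probability is at most $1/16$. $\square$

In the plane, the square-root term can be removed.

**Theorem 10.** *For affine classifiers in the plane and every distribution, $O(bk\log k)$ comparisons suffice to find the argmax labels of the pool with probability $15/16$.*

*Proof.* For the analysis, perturb the target into general position without changing any ranking on the finite pool. This is possible because the tie-breaking rule can first be realized by small changes to the biases.

For every subset $R$ of labels, the neighborhood graph of the restricted classifier is now planar. It has at most three edges per label that is maximal somewhere. Lemma 8 adds at most three for each other label. We obtain a navigable graph for $R$ with at most $3|R|$ edges. At any pool point, the top two labels of $R$ must be adjacent in this graph.

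Insert the labels in a random order $\sigma_1,\dots,\sigma_k$. At each pool point, maintain the *records*: the labels that were best when inserted. Compare a new label with these records from oldest to newest, stopping at its first loss. If it beats them all, append it. Perform each comparison by revealing the pair, unless it is already revealed. At the end, the last record is the argmax.

For $q<t$, the pair $\{\sigma_q,\sigma_t\}$ is revealed only if, at some pool point, both labels beat all of $\sigma_1,\dots,\sigma_{q-1}$. They are then the top two labels of $R=\{\sigma_1,\dots,\sigma_q,\sigma_t\}$. Conditional on $R$, the pair is uniform among the pairs of $R$. So it is revealed with probability at most

$$3(q+1)\Big/\binom{q+1}2=\frac6q.$$

The expected number of reveals is at most $6k(1+\ln k)$. Markov's inequality completes the proof. $\square$

## 7 Synthesized Examples

The proof of Theorem 5 uses the fact that the learner can query only sampled points. Suppose instead that it may request a comparison at any point of $\mathbb R^d$.

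Hopkins et al. (2020) give a randomized algorithm that uses $\tilde O(d\log n)$ such queries to label any $n$ points by an unknown halfspace. Repeating it $O(\log k)$ times makes all reveals reliable. Lemma 6 and the passive learner then give the distribution-free bound

$$\tilde O\big(d\cdot\min\{k^{3/2}/\sqrt\varepsilon,\ k^2\}\big).$$

For $k=2$, synthesis thus brings the cost close to the number of parameters. This fails for large $k$.

**Theorem 11.** *Let $d\ge6$, $\varepsilon\le10^{-4}$, and let $k$ be sufficiently large. Even with synthesized examples, distribution-free learning of $\mathcal H^{k,d}_{\rm lin}$ requires*

$$\Omega\big(d\cdot\min\{k^{4/3}/\varepsilon^{2/3},\ k^2\}\big)$$

*comparisons. In particular, the complexity is $\tilde\Theta(k^2d)$ for $\varepsilon\le1/k$.*

*Proof.* Put $\varepsilon'=\max\{\varepsilon,10^6/k\}$, $A=\lfloor(8\varepsilon'k)^{1/3}\rfloor$ and $M=\lfloor A/(8\varepsilon')\rfloor$. Then $A\ge100$ and $M\ge100A$. We use $k'=A^2M$ labels, where $k'\le k$ and $k'=\Theta(k)$. Any remaining labels copy the weights of label $1$ and never win.

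Take the grid $[M]\times[2AM]$ and the $k'$ lines $\xi_2=\alpha\xi_1+o$ with $\alpha\in[A]$ and $o\in[AM]$. Let $P_i$ consist of the $M$ grid points on line $i$. At most $A$ lines pass through any point. The expected number of spoiled needles is at most

$$2AM+k'A/M\le0.03k'.$$

So this is a design of size $N=2AM^2$ and width $M$.

Use homogeneous coordinates $\xi=(\xi_0,\xi_1,\xi_2)$, with $\xi_0=1$ on the grid. Identify weight vectors in $\mathbb R^6$ with quadratic forms, and let $\phi(\xi)$ be evaluation at $\xi$. Let $\ell_i$ be an integer linear form defining line $i$, and let $\xi_{ij}$ be the projective intersection of lines $i$ and $j$. Set

$$v_i=\ell_i\cdot(u_i-\ell_i),\qquad g_z=\kappa\xi_0^2-(\xi_1-z_1\xi_0)^2-(\xi_2-z_2\xi_0)^2.$$

Here $u_i$ is a random linear form, drawn independently for each label and block. It is uniform in a ball about zero that is small enough to ensure $|u_i|<1$ on the grid. The constant $\kappa>0$ is so small that $g_z$ is negative at all grid points and all points $\xi_{ij}$, other than $z$ itself. This is a realization. Let $\mathcal D$ be uniform on its design points.

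Fix the learner's pool and random bits. Its decision tree contains finitely many queries, which do not depend on the forms $u_i$. Consider one such query $(x,i,j)$, with blocks $x_1,\dots,x_B$. The difference of the base scores is an affine function of the random forms. If this function is not constant, it is nonzero almost surely, and the limiting answer needs no guess.

If it is constant, then every $x_\nu$ annihilates all forms $\ell_iu-\ell_ju'$ with $u,u'$ linear. These forms make up a space of dimension $3+3-1=5$. It is therefore the space of all quadratic forms vanishing at $\xi_{ij}$. Hence $x_\nu=c_\nu\phi(\xi_{ij})$ for scalars $c_\nu$, and the base scores are equal.

If all $c_\nu$ vanish, the comparison is a tie. Otherwise, by (1), the limiting answer is decided by the needle of the larger label in the first block with $c_\nu\ne0$. It depends only on the sign of $c_\nu$ and on whether that needle is at $\xi_{ij}$. One guess suffices.

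Lemma 3 applies, with $K\mu/2\ge(k'-1)/(2N)\ge A/(8M)\ge\varepsilon$. It gives the lower bound $\Omega(dk'M)$, and $M=\Theta(k^{1/3}/\varepsilon'^{\,2/3})$. $\square$

## 8 Conclusions

We determined the worst-case cost of learning from label comparisons in terms of the cost $a$ of learning from best labels and the cost $b$ of learning one pair. Up to logarithmic factors, it is $\min\{ka,k\sqrt{ab},k^2b\}$. The upper bound holds for every class and distribution, and linear classifiers attain it. A sparse neighborhood graph gives further savings, and need not be known in advance.

Several questions remain open. Theorem 5 needs dimension of order at least $\log^2k$, and we do not know the exact trade-off in fixed dimensions beyond the plane. We do not know whether the term $k\sqrt{mb}$ in Theorem 9 is necessary. With synthesized examples and constant $\varepsilon$, our bounds place the exponent of $k$ between $4/3$ and $3/2$. Finally, our algorithms assume that the annotator ranks poor labels consistently, and it would be useful to allow abstentions on such pairs.

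## A Proof of Lemma 7

Let the target be $\mathbf 1[\langle w,x\rangle>0]$, and put

$$Q=d_0Z,\qquad \tau=Q^{-d_0},\qquad \theta=\frac{\gamma\tau}{2Q},\qquad \rho=\frac{\theta}{C'd_0^2},$$

where $C'$ is a large constant. Every vector of $V$ has norm at most $Q$.

There are finitely many rich subspaces. Draw a pool so large that, except with probability $\gamma/2$, it contains all of $V$, and the directions of its points in each rich subspace $F$ are $\rho$-dense in the unit sphere of $F$. We work on this event.

**Estimating a direction.** Let $F$ be rich, with orthonormal basis $e_1,\dots,e_s$. If the projection of $w$ on $F$ is nonzero, let $u$ be its normalization. For any nonzero $z\in F$, querying the pool point of $F$ nearest in direction gives the sign of $\langle u,z\rangle$, provided that $|\langle u,z\rangle|>\rho\|z\|$.

The queries $\pm e_j$ reveal whether $w$ vanishes on $F$, since otherwise one of them is answered positively. Suppose it does not vanish. The two queries $e_i\pm e_j$ compare $|u_i|$ and $|u_j|$, correctly unless these differ by at most $\sqrt2\rho$. One pass through the coordinates finds an index $i$ with

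$$|u_i|\ge\tfrac12\max_j|u_j|\ge\frac1{2\sqrt s},$$

and the sign of $u_i$ is already known. Binary search with the queries $e_j-ce_i$, for $c\in[-2,2]$, finds each ratio $u_j/u_i$ to within $O(\rho\sqrt s)$. After normalizing, we have a unit vector $\hat u\in F$ with $\|\hat u-u\|=O(\rho s)\le\theta$. This uses $O(d_0\log(1/\rho))$ labels.

**The uncertain vectors span a smaller subspace.** Let $F'$ be the span of the vectors $x\in V\cap F$ with $|\langle\hat u,x\rangle|\le3\tau/2$. Since $\theta Q\le\tau/2$, these vectors satisfy $|\langle u,x\rangle|\le2\tau$. Every other vector of $V\cap F$ satisfies $|\langle u,x\rangle|\ge\tau$ and is classified correctly by $\hat u$.

We claim that $F'\ne F$. Otherwise, $s$ of the uncertain vectors form the rows of an integer matrix $Y$ with row space $F$. Then $\det(YY^\top)\ge1$, and every singular value of $Y$ is at most $Q$. The smallest is therefore at least $Q^{1-d_0}$. But

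$$\|Yu\|\le2\tau\sqrt{d_0}<Q^{1-d_0},$$

which is a contradiction.

**The learner.** Start with $F_0=\operatorname{span}V$. At stage $t$, proceed as follows:

* If $F_t$ is not rich, query its at most $J$ vectors of $V$ and stop.
* If $F_t$ is rich and $w$ vanishes on it, all its labels are known. Stop.
* Otherwise compute $\hat u_t$ as above, and continue with $F_{t+1}=F_t'$.

The dimension drops at every stage, so at most $d_0$ directions are estimated. The number of labels is $J+O(d_0^2\log(1/\rho))$, which is the claimed bound. To classify a point, use the result of the last stage whose subspace contains it.

**The error.** Every vector of $V$ is classified correctly. Now fix a rich subspace $F$, and let $t$ be the last stage with $F\subseteq F_t$. Then $F_t$ is rich. If $w$ vanishes on $F_t$, there is no error on $F$.

Otherwise $F\not\subseteq F_{t+1}$, so a Gaussian point of $F$ is almost surely classified by $\hat u_t$. Since $F$ is spanned by vectors of $V$, it contains one outside $F_{t+1}$. The normalized projection $u_t$ of $w$ on $F_t$ has inner product at least $\tau$ in absolute value with this vector. Hence the projection of $u_t$ on $F$ has norm at least $\tau/Q$.

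The projections of $u_t$ and $\hat u_t$ on $F$ therefore form an angle of at most $\arcsin(\theta Q/\tau)\le\pi\gamma/4$. Under the Gaussian on $F$, they disagree with probability at most $\gamma/4$. Adding the probability of an unsuitable pool, the expected error is at most $\gamma$. $\square$
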